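\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Fam}{\mathcal{F}}
\newcommand{\Out}{\mathcal{O}}
\newcommand{\defn}[1]{\textbf{\emph{#1}}}
\newcommand{\drho}{\,\frac{d\rho}{\rho}}
\newcommand{\runin}[1]{\medskip\noindent{\bf #1}}

\title{What a Collision Buys\\[4pt]
\large Tight Latency--Collision Trade-offs for Static Wakeup\\ on Any Number of Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the static wakeup problem, an unknown subset of $N$ devices starts at the same time, and one of them must send alone on a designated channel. Biswas and Young proposed charging $\C$ for each collision on the way to this success. Their lower bounds apply to restricted algorithms on one channel.

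We determine, up to constant factors, the latency needed to succeed with probability $1/2$ using at most $K$ collisions on $F$ channels, for all $N$, $K$ and $F$. We assume that $N$ is known, that a sender learns whether it succeeded, and that inactive devices never send. Without collision detection, the optimal latency is $\Theta(1+\log N/\min\{K+1,F\})$. With collision detection and $K+1\le\lg\lg N$, it is $\Theta((K+1)(\log N)^{1/(K+1)})$ for every $F$, and we also give the tight bound for larger $K$. The lower bounds hold for all randomized algorithms, even with identifiers, shared randomness and unbounded messages.

With unlimited channels, this settles the best possible maximum of expected latency and expected collision cost. For $2\le\C\le\lg N$, it is $\Theta(\sqrt{\C\log N})$ without collision detection and $\Theta(\C\log\log N/\log\C)$ with it. For larger $\C$ and devices with identifiers, it is $\Theta(\log N)$ in both models.
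\end{abstract}

\section{Introduction}

Wakeup is the simplest form of symmetry breaking in a radio network. Some devices are \defn{active}, and none of them knows which others are. The task is complete when one of them sends alone on the channel to which the \defn{inactive} devices listen.

The classical measure of a wakeup algorithm is its \defn{latency}, the number of slots that this takes. Biswas and Young~\cite{gentle} add a second measure by charging $\C$ for every \defn{collision}. Their algorithm starts from a tiny sending probability and raises it slowly, spending slots to avoid collisions. They prove that fair algorithms, in which all devices send with a common probability in each slot, must make such a trade. They leave more general lower bounds as future work.

The underlying question is how much latency one collision can save. In this work, we answer it for the static problem with constant success probability, over all algorithms and any number of channels. The answer depends sharply on feedback. Without collision detection, $K$ collisions can \emph{divide} a latency of $\log N$ by about $K+1$. With collision detection, they can take about its $(K+1)$-st \emph{root}. No algorithm does asymptotically better.

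\runin{Why Should We Care About Many Channels?} On one channel, no message is delivered until the problem is already solved. A lower bound in that model cannot tell us whether fast symmetry breaking needs collisions, or whether they merely reflect a shortage of spectrum. Radios commonly offer many channels, on which devices can meet, exchange messages and knock each other out. With enough channels, either measure on its own becomes trivial: wakeup can be solved with no collisions, or in $O(1)$ expected slots. We show that the tension between the two measures survives.

\subsection{Model and Notation}\label{sec:model}

There are $N\ge4$ devices with identifiers in $[N]=\{1,\dots,N\}$, and $N$ is known. The \defn{input} is the set $X\subseteq[N]$ of active devices. It is nonempty and is fixed before any coins are flipped. Neither $X$ nor $n=|X|$ is known. All active devices start in slot $1$, and inactive devices never send. Algorithms may use private and shared randomness.

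\runin{Communication.} There are $F$ channels numbered from $0$, where $1\le F\le\infty$. In each slot, each active device picks one channel and either listens or sends a message of any length. A channel is \defn{empty}, has a \defn{success}, or has a collision, according to whether it has zero, one, or more senders. As in~\cite{newport}, wakeup is solved by the first success on channel $0$.

\runin{Collision Detection.} Every device on a channel, whether sending or listening, receives the same feedback. It receives the message after a success, the symbol $\bot$ if the channel is empty, and the symbol $\top$ after a collision. With \defn{collision detection (CD)}, the two symbols are distinct. In the \defn{no-CD} model, $\top=\bot$. In both models, a sender learns whether it succeeded.

\runin{Metrics.} The latency is the index of the slot in which wakeup is solved. We count one collision for each pair of a slot and a channel with two or more senders, up to and including that slot.

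Let $T^*(N,K,F)$ be the least $T$ for which some algorithm, on every input, has probability at least $1/2$ of solving wakeup with latency at most $T$ and at most $K$ collisions.

Given a known per-collision cost $\C\ge2$, the \defn{cost} of an algorithm is the larger of its expected latency and $\C$ times its expected number of collisions, maximized over inputs.

\runin{Notation.} We write $\lg$ for $\log_2$. All hidden constants are absolute. Define
\[
B(T,K)=\binom{T+K+1}{K+1}-1,\qquad \tau(N,K)=\min\{T\in\mathbb{N} : B(T,K)\ge\lg N\}.
\]
Standard estimates of binomial coefficients give $\tau(N,K)=\Theta\big((K+1)(\lg N)^{1/(K+1)}\big)$ when $K+1\le\lg\lg N$. As a polynomial in $T$, the function $B$ has nonnegative coefficients and no constant term. Hence
\begin{equation}\label{eq:scale}
B(aT,K)\ge a\,B(T,K)\qquad\text{for every integer }a\ge1.
\end{equation}

\subsection{Our Results}

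\begin{theorem}\label{thm:main}
For all $N\ge4$, $K\ge0$ and $1\le F\le\infty$:
\begin{enumerate}
\item Without CD, $\displaystyle T^*(N,K,F)=\Theta\Big(1+\frac{\log N}{\min\{K+1,F\}}\Big)$.
\item With CD, $\displaystyle T^*(N,K,F)=\Theta\Big(\tau(N,K)+\frac{\log\log N}{\log(F+1)}\Big)$.
\end{enumerate}
\end{theorem}

For example, with CD, budgets of $0$, $1$ and $2$ collisions give latencies of order $\log N$, $(\log N)^{1/2}$ and $(\log N)^{1/3}$. One channel achieves these bounds, and infinitely many do no better. Without CD, every constant budget leaves the latency at $\Theta(\log N)$.

Our main contribution is the lower bound, which we prove in the following stronger form.

\begin{theorem}\label{thm:lower}
Consider any algorithm on any number of channels. Suppose that on every input, with probability at least $p$, it solves wakeup within $T$ slots while keeping to the collision budget below.
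\begin{enumerate}
\item Without CD, and with at most $K$ collisions in each slot, $T(K+1)\ge (p/74)\ln N$.
\item With CD, and with at most $K$ collisions in total, $B(T,K)\ge(p/74)\ln N$.
\item With CD, and with at most $K$ collisions in each slot, $\sum_{i=1}^T(K+1)^i\ge(p/74)\ln N$.
\end{enumerate}
\end{theorem}

We then obtain the optimal cost for every value of $\C$.

\begin{theorem}\label{thm:cost}
Let $F=\infty$.
\begin{enumerate}
\item If $2\le\C\le\lg N$, the optimal cost is $\Theta(\sqrt{\C\log N})$ without CD and $\Theta(\C\log\log N/\log\C)$ with CD. These costs are attained with $O(\log N)$ channels and with one channel, respectively.
\item If $\C\ge\lg N$, the optimal cost is $\Theta(\log N)$ in both models.
\end{enumerate}
\end{theorem}

When collisions are free and channels are plentiful, both models have constant expected latency. Charging even a constant per collision separates them exponentially, with costs $\Theta(\sqrt{\log N})$ and $\Theta(\log\log N)$.

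Our algorithms use $N$, unlike the algorithm of~\cite{gentle}. They use no shared randomness, and only the upper bound in Theorem~\ref{thm:cost}(2) uses identifiers. The lower bounds also cover anonymous algorithms that do not know $N$.

\section{Related Work}

On one channel with CD, Willard~\cite{willard} gives expected latency $O(\log\log N)$ and a matching lower bound for fair algorithms. Without CD, Kushilevitz and Mansour~\cite{km} prove a lower bound of $\Omega(\log N)$. Newport~\cite{newport} derives such bounds for general algorithms, on one or several channels. Multi-channel algorithms with high-probability guarantees are given by Daum et al.~\cite{daum} and by Fineman et al.~\cite{fineman}. These works do not charge for collisions. A single channel has at most one collision per slot, so parts (1) and (3) of Theorem~\ref{thm:lower} recover the two classical bounds.

Write conflicts in shared memory are a close relative of collisions. Cook, Dwork and Reischuk~\cite{cdr} show that computing OR takes $\Omega(\log N)$ steps with exclusive writes, and Dietzfelbinger et al.~\cite{dkr} treat randomized machines. These arguments forbid conflicts in every execution. Our algorithms may cause collisions deliberately, learn from them, and exceed their budget with constant probability. Gibbons et al.~\cite{gmr} charge by the size of a conflict, whereas we charge by the number of conflicts. In a model of the former kind, Bender et al.~\cite{bender} prove a latency lower bound that weakens as the number of memory cells grows.

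Collision costs were motivated by the study of WiFi backoff by Anderton et al.~\cite{anderton}, and analyzed for contention resolution by Biswas et al.~\cite{softening}. The closest work to ours is that of Biswas and Young on static~\cite{gentle} and dynamic~\cite{dynamic} wakeup. On one channel without CD, they achieve cost close to $\sqrt{\C}$ when $\C$ is at least a suitable power of $\log n$. They prove $\Omega(\sqrt{\C})$ lower bounds for algorithms whose sending probabilities follow a common schedule. For large $\C$, those bounds exceed ours, and Theorem~\ref{thm:cost}(2) shows that they do not extend to general algorithms on unlimited channels.

Our algorithms are built from familiar parts: geometric levels~\cite{fm}, geometrically weighted channels~\cite{daum}, the folklore egg-dropping search, and a cautious start as in~\cite{gentle}. Our lower bound averages over scales, following Alon et al.~\cite{ablp}. It uses the amplification argument of Bollob\'as and Thomason~\cite{bt}, and it applies Harris's inequality~\cite{harris} in the style of Boppana and Spencer~\cite{bs}. Lemma~\ref{lem:two} is a probabilistic relative of the two-writer argument of~\cite{cdr}.

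\section{Algorithm Specification}

Set $m=\lceil10\ln N\rceil+30$ and $\Delta=131$. Each active device draws an independent exponential variable $E$ with mean $1$ and takes $\ell=\lceil10E\rceil$ as its \defn{level}. Thus $\Pr(\ell>j)=e^{-j/10}$ for integers $j\ge0$. The procedures below look for a device near the highest level. A device with nothing to do listens on channel $0$, and any success there ends the execution.

\medskip\noindent\underline{\textsc{Sweep}$(b)$, without CD.} This uses $b$ channels. Phase $s=1,\dots,\lceil m/b\rceil$ consists of the following slots.
\begin{enumerate}
\item One \defn{trial slot}. Each device with $m-sb<\ell\le m-(s-1)b$ sends on channel $\ell\bmod b$.
\item Then $\Delta$ \defn{call slots}, numbered from $0$. Each device that has just succeeded in the trial sends on channel $0$ in call slot $\ell\bmod\Delta$.
\end{enumerate}
The variant \textsc{Wide-Sweep}$(b)$ uses $m$ channels and runs phases until it succeeds. Levels are redrawn in every phase. In the trial slot of phase $s$, every device with $m-sb<\ell\le m$ sends on channel $\ell-1$. The call slots are unchanged.

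\medskip\noindent\underline{\textsc{Search}$(T,K)$, with CD.} This uses only channel $0$. Let $M(T,K)=\sum_{i=1}^{K+1}\binom Ti$. The devices maintain an interval $I$ of candidate levels, initially $\{1,\dots,m\}$. While $I$ is nonempty, they do the following.
\begin{enumerate}
\item Let $j$ be the least element of $I$ that has at most $M(T-1,K-1)$ elements of $I$ above it. Every device with $\ell\ge j$ sends.
\item If the channel is empty, keep the part of $I$ below $j$. After a collision, keep the part above $j$ and decrease $K$ by one. In both cases, decrease $T$ by one.
\end{enumerate}

\medskip\noindent\underline{\textsc{Sift}$(r,b)$, with CD.} This uses $b$ channels and requires $b^r\ge m$. Each device with $\ell\le m$ is initially a \defn{survivor}, and writes $\ell-1$ with $r$ digits in base $b$, most significant first. Round $i=1,\dots,r$ has slots $s=0,\dots,\Delta$. A survivor whose $i$-th digit is $a$ acts as follows.
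\begin{enumerate}
\item If $a\equiv s\pmod{\Delta+1}$, it sends on channel $a$.
\item Otherwise, it listens on the channel $a'\in\{a+1,\dots,a+\Delta\}$ with $a'\equiv s\pmod{\Delta+1}$, provided that $a'<b$. If this channel is not empty, the device stops being a survivor at the end of the round.
\end{enumerate}
After round $r$, the survivors send on channel $0$.

\subsection{Context and Overview}

\subsubsection{A Baseline via a Tournament}\label{sec:tournament}

Collisions can be avoided entirely by a standard tournament. Place the identifiers at the leaves of a balanced binary tree, and process one layer per slot, with a separate channel for each node of the layer. At each node, the surviving device of the left subtree, if there is one, sends. The surviving device of the right subtree listens, and withdraws if it hears a message. The final survivor sends on channel $0$. This takes $\lceil\lg N\rceil+1$ slots and does not need CD.

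\subsubsection{Design Choices and Overview}

To be faster, we treat wakeup as a search for $\log n$ among $\Theta(\log N)$ levels. Probing too high gives an empty channel, and probing too low gives a collision.

Without CD, a listener cannot tell which mistake was made. \textsc{Sweep} therefore scans from the top, and spends its budget on probing $K+1$ levels at once. With CD, a collision tells everyone which way to go. Each collision then pays for one more stage of refinement, which produces the roots in Theorem~\ref{thm:main}.

\runin{Why Widen the Sweep?} If \textsc{Sweep} fails at the top, it runs through the crowded levels below and may incur $\Theta(\log N)$ collisions. This is too many for a good expected cost. \textsc{Wide-Sweep} keeps retrying the high levels, so it stops soon after reaching the right scale.

\section{Upper Bound}

Let $h$ be the highest level drawn, and let $h_0=\lceil10\ln n\rceil$. A draw of the levels is \defn{good} if:
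\begin{enumerate}
\item[(i)] $h_0-30<h\le h_0+30$, and hence $h\le m$;
\item[(ii)] exactly one device has level $h$; and
\item[(iii)] every level $j$ with $1\le j\le h-\Delta$ is held by at least two devices.
\end{enumerate}

\begin{lemma}\label{lem:good}
For every $1\le n\le N$, a draw is good with probability at least $3/4$.
\end{lemma}
\begin{proof}
We have $\Pr(h>h_0+30)\le e^{-3}$ and $\Pr(h\le h_0-30)\le\exp(-e^{2.9})$. So (i) fails with probability at most $0.06$.

For $n\ge2$, the difference between the two largest values of $E$ is exponential with mean $1$. If it is at least $1/10$, the two levels differ. So (ii) fails with probability at most $0.1$.

The number of devices at level $j$ is binomial with mean $\nu_j\ge ne^{-j/10}/10$. For $j=h_0-101-i$ with $i\ge0$, we have $\nu_j\ge e^{10+i/10}/10$. By Chebyshev's inequality, such a level has fewer than two devices with probability at most $4/\nu_j$. These probabilities sum to at most $40e^{-10}/(1-e^{-0.1})<0.02$. Under (i), we have $h-\Delta\le h_0-101$, so this covers every level in (iii).
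\end{proof}

\subsection{Case 1: No Collision Detection}

\begin{lemma}\label{lem:sweep}
On a good draw, \textsc{Sweep}$(b)$ has latency at most $(\Delta+1)\lceil m/b\rceil$ and at most $b-1$ collisions.
\end{lemma}
\begin{proof}
Nobody sends before the phase that contains level $h$. In its trial slot, the device at level $h$ succeeds, so at most $b-1$ channels have collisions. By (iii), the successful devices have distinct levels in $(h-\Delta,h]$. They use distinct call slots, so wakeup is solved with no further collision.
\end{proof}

\begin{lemma}\label{lem:wide}
\textsc{Wide-Sweep}$(b)$ has expected latency $O(1+m/b)$ and $O(b)$ expected collisions.
\end{lemma}
\begin{proof}
Let $s_0$ be the first phase with $m-s_0b\le h_0-30$. Then $s_0=O(1+m/b)$. In any phase $s\ge s_0$, a good draw solves wakeup, as in Lemma~\ref{lem:sweep}. Phase $s_0+i$ is therefore reached with probability at most $4^{-i}$, which gives the latency bound.

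In a phase $s<s_0$, the expected number of participating devices is at most
\[
ne^{-(m-sb)/10}\le e^3e^{-(s_0-1-s)/10}.
\]
Each participant sends at most twice, so a phase has no more collisions than participants. These phases contribute $O(1)$ expected collisions in total.

In phase $s_0+i$, at most $30+(i+1)b$ of the participating levels are at most $h_0$, and each causes at most one collision in the trial slot. The expected number of devices above level $h_0$ is at most $1$. The call slots add at most $\Delta$ collisions. Since levels are drawn afresh, these phases contribute at most $\sum_{i\ge0}4^{-i}\big(31+\Delta+(i+1)b\big)=O(b)$.
\end{proof}

\subsection{Case 2: Collision Detection}

\begin{lemma}\label{lem:search}
Suppose that $M(T,K)\ge m$. Then \textsc{Search}$(T,K)$ always ends within $T$ slots and has at most $K+1$ collisions. On a good draw, it solves wakeup with at most $K$ collisions.
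\end{lemma}
\begin{proof}
Pascal's rule gives $M(T,K)=M(T-1,K)+1+M(T-1,K-1)$. So the inequality $|I|\le M(T,K)$ is preserved as $I$, $T$ and $K$ are updated. Since $M(0,K)=M(T,-1)=0$, the interval is empty once $T=0$ or $K=-1$. This proves the first claim.

On a good draw, an empty channel implies $h<j$, and a collision implies $h>j$. So $h$ stays in $I$, and a success must occur before the interval becomes empty.
\end{proof}

\begin{lemma}\label{lem:sift}
On a good draw, \textsc{Sift}$(r,b)$ has latency at most $r(\Delta+1)+1$ and at most $rb$ collisions.
\end{lemma}
\begin{proof}
Each channel has senders in at most one slot per round, so the rounds have at most $rb$ collisions. We show by induction that the survivors of round $i$ are exactly the devices whose first $i$ digits agree with those of $h-1$.

Let $a^*$ be the $i$-th digit of $h-1$. No survivor entering round $i$ has a larger digit, so those with digit $a^*$ survive the round. Consider a survivor with digit $a<a^*$. If $a^*\le a+\Delta$, it finds channel $a^*$ nonempty. Otherwise, the least level with the common prefix and next digit $a+1$ is at most $h-\Delta$. This level is occupied by (iii), so the survivor finds channel $a+1$ nonempty. In both cases it withdraws.

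By (ii), exactly one device survives round $r$.
\end{proof}

\subsection{Performance of the Algorithms}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:main}]
Without CD, run \textsc{Sweep}$(\min\{K+1,F\})$ and apply Lemmas~\ref{lem:good} and~\ref{lem:sweep}.

With CD, note that $m=O(\log N)$. By~\eqref{eq:scale}, there is a positive integer
\[
\sigma=O\Big(\tau(N,K)+\frac{\log\log N}{\log(F+1)}\Big)
\]
with $B(\sigma,K)\ge m$ and $(F+1)^\sigma\ge m$. There are three cases.
\begin{itemize}
\item If $K\le20\sigma$, run \textsc{Search}$(\sigma+K+1,K)$. Here $M(\sigma+K+1,K)\ge B(\sigma,K)\ge m$.
\item If $K>20\sigma$ and $F=1$, run \textsc{Search}$(\sigma+1,K)$. Here $M(\sigma+1,K)=2^{\sigma+1}-1\ge m$.
\item Otherwise, run \textsc{Sift}$(2\sigma,b)$ with $b=\min\{F,\lfloor K/(2\sigma)\rfloor\}$. We check that $b^{2\sigma}\ge m$. If $b=F$, this holds because $F^2\ge F+1$. If not, put $x=K/\sigma>20$. Then $b^2\ge(x/2-1)^2\ge e(x+2)$, while $m\le\binom{\sigma+K+1}{\sigma}\le(e(x+2))^\sigma$.
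\end{itemize}
In each case, a good draw gives latency $O(\sigma)$ and at most $K$ collisions.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:cost}]
Let $\C\le\lg N$. Without CD, run \textsc{Wide-Sweep}$(b)$ with $b=\lceil\sqrt{m/\C}\rceil$. By Lemma~\ref{lem:wide}, the cost is $O(\sqrt{\C m}+\C)=O(\sqrt{\C\log N})$.

With CD, put $K=\lceil\lg m/\lg\C\rceil$ and $T=\lceil\C\rceil(K+1)$. Then $M(T,K)\ge\binom T{K+1}\ge\C^{K+1}\ge m$. Repeat \textsc{Search}$(T,K)$ with fresh levels until it succeeds. By Lemmas~\ref{lem:good} and~\ref{lem:search}, the expected number of attempts is at most $4/3$, and the cost is $O(\C(K+1))=O(\C\log\log N/\log\C)$.

For $\C\ge\lg N$, use the tournament of Section~\ref{sec:tournament}.
\end{proof}

\section{Lower Bound}

On one channel without CD, the classical argument says that each slot is likely to succeed at only $O(1)$ of the $\log N$ scales of $n$. With many channels, this is false. The last slot of the tournament succeeds at every scale, because devices have used earlier messages to decide who sends.

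We show that the classical picture remains valid below a certain scale $H$, which decreases from slot to slot. Below $H$, what any one device has heard is unlikely to change when more devices are activated. To maintain this property through a slot, we fix the feedback of at most $K+1$ well-chosen channels and lower $H$. The scales given up in this way mostly have more than $K$ collisions. Each chosen channel passes from empty to colliding within $O(1)$ scales. With CD, the analysis branches on how many of these channels collide. Without CD, all branches look the same to the devices.

\subsection{Random Inputs}

For $\rho>0$, let $Z_\rho\subseteq[N]$ contain each device independently with probability $1-2^{-\rho}$. We call $\rho$ the \defn{scale}. The union of independent copies of $Z_a$ and $Z_b$ is distributed as $Z_{a+b}$. In the analysis we allow the empty input, on which nobody sends.

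A set \defn{covers} a family $\Fam\subseteq2^{[N]}$ if one of its subsets belongs to $\Fam$.

\begin{lemma}[cf.~\cite{bt}]\label{lem:amp}
Let $g(\rho)=\Pr(Z_\rho\text{ covers }\Fam)$, and let $H,\rho>0$.
\begin{enumerate}
\item[(a)] If $g(H)\le1/2$, then $g(\rho)\le2\rho/H$.
\item[(b)] If $g(H)\ge1/2$, then $1-g(\rho)\le H/\rho$.
\end{enumerate}
\end{lemma}
\begin{proof}
The function $g$ is nondecreasing. Taking a union of $j$ independent copies shows that $1-g(jx)\le(1-g(x))^j$.

For (a), we may assume $\rho\le H$. Put $j=\lfloor H/\rho\rfloor\ge H/(2\rho)$. Then $1/2\le(1-g(\rho))^j\le e^{-jg(\rho)}$, so $g(\rho)\le1/j$. For (b), put $j=\lfloor\rho/H\rfloor$. Then $1-g(\rho)\le2^{-j}\le1/(j+1)\le H/\rho$.
\end{proof}

If $\Fam$ is nonempty and $\emptyset\notin\Fam$, then $g$ rises continuously from $0$ to $1$. The \defn{threshold} $\theta(\Fam)>0$ is the least $\rho$ with $g(\rho)=1/2$. Both parts of Lemma~\ref{lem:amp} apply with $H=\theta(\Fam)$. The empty family has threshold $\infty$.

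We also use Harris's inequality~\cite{harris}: for a random subset of a finite set whose elements are included independently, an increasing event $A$ and a decreasing event $A'$ satisfy $\Pr(A\cap A')\le\Pr(A)\Pr(A')$.

\subsection{Views and Stability}

Fix all the coins of the algorithm. The action of an active device, including its message, is now a function of its identifier and its past feedback. Extend this function to all feedback sequences by letting the device listen on channel $0$ wherever it is undefined. For the analysis, executions continue after wakeup, and inactive devices stay inactive.

To \defn{freeze} a channel in a slot is to make it return a fixed symbol, $\bot$ or $\top$, regardless of who sends. A \defn{protocol} is a deterministic algorithm together with a choice of frozen channels in each slot.

Fix a protocol. The \defn{view} $V_t(v,X)$ of device $v$ on input $X$ is the word ``inactive'' if $v\notin X$. Otherwise, it is the feedback that $v$ receives in slots $1,\dots,t$. What $v$ does in slot $t$ is determined by $V_{t-1}(v,X)$. For $0<H\le1$, we make three definitions.
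\begin{itemize}
\item A set $Y$ \defn{disturbs} $(v,X)$ at time $t$ if $V_t(v,X\cup Y')\ne V_t(v,X)$ for some $Y'\subseteq Y$.
\item A set $X$ is \defn{$(t,H)$-stable} if, for every $v\in[N]$, the probability that $Z_H$ disturbs $(v,X)$ at time $t$ is at most $1/2$.
\item The protocol is \defn{$(t,H)$-calm} if, with probability at least $1/2$, every subset of $Z_H$ is $(t,H)$-stable.
\end{itemize}
Quantifying over subsets makes these events monotone, even though the protocol's behavior need not be.

At time $0$, the set $Y$ disturbs $(v,X)$ only if $v\in Y$. Hence every protocol is $(0,1)$-calm.

\medskip
In Lemmas~\ref{lem:transfer}--\ref{lem:slot}, we fix a slot $t$ and a $(t-1,H)$-calm protocol. Unless stated otherwise, ``disturbs'' refers to time $t-1$, ``stable'' means $(t-1,H)$-stable, and senders and collisions are those of slot $t$. By Lemma~\ref{lem:amp}(a), for every $\rho$,
\begin{align}
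\Pr\big(Z_\rho\text{ disturbs }(v,X)\big)&\le2\rho/H\quad\text{for every stable $X$ and every $v$},\label{eq:dist}\\
\Pr\big(Z_\rho\text{ has an unstable subset}\big)&\le2\rho/H.\label{eq:unst}
\end{align}

Our first step shows that collisions produced by a subset of the input usually also occur on the whole input. Say that a family $\Fam$ has \defn{$w$ witnesses} if, for each $X\in\Fam$, there are at most $w$ devices such that every superset of $X$ on which their views at time $t-1$ are unchanged also belongs to $\Fam$. For example, the inputs with a collision on a given channel form a family with two witnesses.

\begin{lemma}\label{lem:transfer}
If $\Fam$ has $w$ witnesses and $\theta(\Fam)\le R$, then for every $\rho$,
\[
\Pr(Z_\rho\notin\Fam)\le\frac R\rho+\frac{2(w+1)\rho}{H}.
\]
\end{lemma}
\begin{proof}
List the stable members of $\Fam$ as $X_1,X_2,\dots$. Let $A_i$ be the event that $X_i$ is the first of them contained in $Z_\rho$. By Lemma~\ref{lem:amp}(b) and~\eqref{eq:unst}, the probability that no $A_i$ occurs is at most $R/\rho+2\rho/H$.

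Condition on $X_i\subseteq Z_\rho$. The other devices remain independent. The event that $Z_\rho$ contains none of $X_1,\dots,X_{i-1}$ is decreasing. The event that $Z_\rho\setminus X_i$ disturbs $(v,X_i)$ for some witness $v$ of $X_i$ is increasing, and by~\eqref{eq:dist} it has probability at most $2w\rho/H$. By Harris's inequality, the same bound holds conditioned on $A_i$. If $A_i$ occurs and no witness is disturbed, then $Z_\rho\in\Fam$.
\end{proof}

\subsection{A Single Channel}

Given an input $X$ and a channel $c$, say that $Y$ \defn{recruits} if, for some $Y'\subseteq Y$, some device sends on $c$ on input $X\cup Y'$ but not on input $X$. The next lemma says that a channel that easily gains one sender easily gains two.

\begin{lemma}\label{lem:two}
Let $X$ be stable, let $c$ be a channel, and let $q=\Pr(Z_\rho\text{ recruits})$. With probability at least $q^2-6\rho/H$, some subset of $X\cup Z_{2\rho}$ is unstable or produces a collision on $c$.
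\end{lemma}
\begin{proof}
Let $Y_1,Y_2$ be independent copies of $Z_\rho$. When $Y_a$ recruits, choose a subset $Y_a'$ and a new sender $u_a$ as in the definition, as a function of $Y_a$ alone. Consider the following events.
\begin{enumerate}
\item $Y_1$ recruits, $X\cup Y_1'$ is stable, and $Y_2$ disturbs $(u_1,X\cup Y_1')$.
\item The same, with the indices $1$ and $2$ exchanged.
\item $Y_1$ recruits and $Y_2$ disturbs $(u_1,X)$.
\end{enumerate}
By independence and~\eqref{eq:dist}, each has probability at most $2\rho/H$. So, with probability at least $q^2-6\rho/H$, both sets recruit and none of these events occurs.

Suppose that this happens. If $X\cup Y_1'$ or $X\cup Y_2'$ is unstable, we are done. Otherwise, both $u_1$ and $u_2$ send on $c$ on input $X\cup Y_1'\cup Y_2'$, because the first two events do not occur. Moreover, $Y_2$ disturbs $(u_2,X)$, since it can change the action of $u_2$, but it does not disturb $(u_1,X)$. Hence $u_1\ne u_2$, and there is a collision.
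\end{proof}

\begin{lemma}\label{lem:window}
For every channel $c$, there is a scale $\alpha_c\in(0,H]$ such that
\[
\int_0^{\alpha_c}\Pr(c\text{ has a sender on }Z_\rho)\drho+\int_{\alpha_c}^H\Pr(c\text{ has no collision on }Z_\rho)\drho\le24.
\]
\end{lemma}
\begin{proof}
Let $\theta$ be the threshold of the family of inputs on which $c$ has a sender, and put $\alpha_c=\min\{\theta,H\}$. By Lemma~\ref{lem:amp}(a), the first integral is at most $2$. If $\theta\ge H/400$, the second is at most $\ln400<22$.

Otherwise, apply Lemma~\ref{lem:two} with $X=\emptyset$ and $\rho=8\theta$. The empty set is stable because the protocol is calm. Nobody sends on the empty input, so Lemma~\ref{lem:amp}(b) gives $q\ge7/8$. Using also~\eqref{eq:unst}, some subset of $Z_{16\theta}$ produces a collision on $c$ with probability at least
\[
\frac{49}{64}-\frac{48\theta}{H}-\frac{32\theta}{H}>\frac12.
\]
So the inputs with a collision on $c$ have threshold at most $16\theta$. By Lemma~\ref{lem:transfer} with $w=2$, the probability in the second integral is at most $16\theta/\rho+6\rho/H$. That integral is therefore at most $22$.
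\end{proof}

\subsection{A Single Slot}

We cannot sum Lemma~\ref{lem:window} over all channels, since their number is unbounded. The next lemma selects the few that need to be tracked.

\begin{lemma}\label{lem:slot}
For every integer $k\ge0$, there are a scale $H'\in(0,H]$ and a set $D$ of at most $k+1$ channels, including channel $0$, with the following properties.
\begin{enumerate}
\item[(a)] If the channels of $D$ are frozen in slot $t$, to any symbols, the resulting protocol is $(t,H')$-calm.
\item[(b)] $\displaystyle\int_{H'}^H\Pr(\text{slot $t$ has at most $k$ collisions on }Z_\rho)\drho\le13(k+1)$.
\end{enumerate}
\end{lemma}
\begin{proof}
For a set $G$ of channels, let $\Out(G)$ be the family of inputs with a collision on some channel outside $G$. Among the sets of at most $k$ channels, choose $G^*$ to maximize $\theta(\Out(G^*))$. The maximum exists because there are finitely many families of inputs. Put
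\[
D=G^*\cup\{0\},\qquad\beta=\min\{H,\theta(\Out(G^*))\},\qquad H'=\beta/1000.
\]
Freezing channels in slot $t$ changes neither the views at time $t-1$ nor the senders in slot $t$.

\medskip\noindent\underline{\it Proof of (a).} Call a set \defn{risky} if one of its subsets is unstable or belongs to $\Out(G^*)$. By~\eqref{eq:unst} and Lemma~\ref{lem:amp}(a), the set $Z_\rho$ is risky with probability at most $4\rho/\beta$. Call $X$ \defn{safe} if
\[
\Pr(X\cup Z_{2H'}\text{ is risky})\le1/32.
\]
Subsets of safe sets are safe. By Markov's inequality,
\[
\Pr(Z_{H'}\text{ is not safe})\le32\Pr(Z_{3H'}\text{ is risky})\le384/1000<1/2.
\]
It therefore suffices to show that every safe $X$ is $(t,H')$-stable after the freezing.

A safe set $X$ is not itself risky. So it is $(t-1,H)$-stable and has no collision outside $G^*$. Fix a device $v$. Suppose first that, on input $X$, the device is inactive or uses a channel of $D$ in slot $t$. Then its view at time $t$ can change only if its view at time $t-1$ changes. By~\eqref{eq:dist}, $Z_{H'}$ disturbs it with probability at most $2/1000$.

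Otherwise, $v$ uses a channel $c\notin D$, which has at most one sender on input $X$. If $Y$ disturbs $(v,X)$ at time $t$, then at least one of the following holds:
\begin{itemize}
\item $Y$ disturbs $(v,X)$ at time $t-1$;
\item $c$ has a sender $u$ on input $X$, and $Y$ disturbs $(u,X)$ at time $t-1$;
\item $Y$ recruits for $X$ and $c$.
\end{itemize}
Indeed, if none holds, then on every input $X\cup Y'$ with $Y'\subseteq Y$, device $v$ has the same past and uses $c$, and $c$ has the same senders and message.

For $Y=Z_{H'}$, the first two events each have probability at most $2/1000$. Let $q$ be the probability of the third. Since $c\notin G^*$ and $X$ is safe, Lemma~\ref{lem:two} gives $q^2-6/1000\le1/32$, so $q<1/4$. The three probabilities sum to less than $1/2$, as required.

\medskip\noindent\underline{\it Proof of (b).} Write $\kappa=k+1$. If $\beta\ge H/(100\kappa^4)$, the integral is at most $\ln(H/H')\le\ln(10^5\kappa^4)\le13\kappa$. So assume that $\beta<H/(100\kappa^4)$. Then $\beta=\theta(\Out(G^*))$, and the choice of $G^*$ gives
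\begin{equation}\label{eq:anyG}
\theta(\Out(G))\le\beta\qquad\text{for every set $G$ of at most $k$ channels.}
\end{equation}

We use this to assemble $\kappa$ collisions. Let $Y_1,\dots,Y_\kappa$ be independent copies of $Z_{4\kappa\beta}$. Their union is distributed as $Z_R$, where $R=4\kappa^2\beta$. Call a channel \defn{available} in $Y_j$ if some subset of $Y_j$ produces a collision on it. List the $\kappa$ lowest-numbered available channels, or all of them if there are fewer. For each listed channel, record one such subset and two of its senders on that channel. These choices depend only on $Y_j$.

Select distinct channels $c_1,\dots,c_\kappa$ in order, taking $c_j$ from the list of $Y_j$. Condition on $Y_1,\dots,Y_{j-1}$. By~\eqref{eq:anyG} and Lemma~\ref{lem:amp}(b), with probability at least $1-1/(4\kappa)$ some channel outside $\{c_1,\dots,c_{j-1}\}$ is available in $Y_j$. In that case the list contains such a channel, because it either has $\kappa>j-1$ entries or contains every available channel. So the selection is completed with probability at least $3/4$. Let $X_j\subseteq Y_j$ be the subset recorded for $c_j$.

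By~\eqref{eq:unst}, the probability that some recorded subset is unstable is at most $2R/H$. At most $2\kappa^2$ senders are recorded in all. For a sender $u$ recorded with a stable set $X\subseteq Y_j$, the independent set $\bigcup_{i\ne j}Y_i$ disturbs $(u,X)$ with probability at most $2R/H$. Thus, except with probability
\[
\frac{2R}H+2\kappa^2\cdot\frac{2R}H\le\frac{24\kappa^4\beta}{H}<\frac14,
\]
no recorded sender is disturbed in this way. Hence, with probability at least $1/2$, the input $X_1\cup\dots\cup X_\kappa$ has collisions on all of $c_1,\dots,c_\kappa$.

The family of inputs with at least $\kappa$ collisions in slot $t$ therefore has threshold at most $R$. It has $2\kappa$ witnesses. By Lemma~\ref{lem:transfer}, the probability in (b) is at most $\min\{1,R/\rho\}+\min\{1,6\kappa\rho/H\}$. Its integral is at most
\[
\big(1+\ln(R/H')\big)+\big(1+\ln(6\kappa)\big)=2+\ln(24000\kappa^3)\le13\kappa.\qedhere
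\]
\end{proof}

\subsection{The Trade-offs}

Fix $T$ and one of the three settings of Theorem~\ref{thm:lower}. Define $W(0,k)=0$, and for $r\ge1$ let
\[
W(r,k)=(k+1)+\begin{cases}
W(r-1,k)&\text{in setting (1)},\\
\sum_{j=0}^kW(r-1,k-j)&\text{in setting (2)},\\
(k+1)\,W(r-1,k)&\text{in setting (3)}.
\end{cases}
\]
The solutions are $r(k+1)$, $B(r,k)$ and $\sum_{i=1}^r(k+1)^i$, respectively. The second uses the identity $\sum_{i=0}^k\binom{r+i}{i+1}=\binom{r+k+1}{k+1}-1$.

Call an input a \defn{$(t,k)$-win} if there is a slot $s\in[t,T]$ in which channel $0$ has exactly one sender, and slots $t,\dots,s$ keep to the budget $k$. The budget applies to the total number of collisions in setting (2), and to each slot in settings (1) and (3).

\begin{lemma}\label{lem:rec}
Let $1\le t\le T+1$ and $k\ge0$. Suppose that a protocol is $(t-1,H)$-calm and has no frozen channel in slot $t$ or later. Then
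\[
\int_0^H\Pr\big(Z_\rho\text{ is a $(t,k)$-win}\big)\drho\le37\,W(T-t+1,k).
\]
\end{lemma}
\begin{proof}
We use downward induction on $t$. There are no wins when $t=T+1$.

Let $t\le T$. Take $D$ and $H'$ from Lemma~\ref{lem:slot}, and take $\alpha_c$ from Lemma~\ref{lem:window} for each $c\in D$. For $\rho\le H$, put $D_\rho=\{c\in D:\alpha_c<\rho\}$. Call an input \defn{$\rho$-regular} if, in slot $t$, every channel of $D_\rho$ has a collision and every channel of $D\setminus D_\rho$ is empty. We split the wins into three groups.

First, by Lemma~\ref{lem:window}, the inputs that are not $\rho$-regular contribute at most $24|D|\le24(k+1)$ to the integral.

Second, every win has at most $k$ collisions in slot $t$. By Lemma~\ref{lem:slot}(b), the scales in $(H',H]$ contribute at most $13(k+1)$.

It remains to consider a $\rho$-regular win $X$ with $\rho\le H'$. Here $|D_\rho|\le k$. Since $0\in D$, channel $0$ has no success in slot $t$, so the winning slot is later. Let $P_\rho$ be the protocol obtained by freezing $D_\rho$ to $\top$ and $D\setminus D_\rho$ to $\bot$ in slot $t$. On input $X$, these symbols equal the true feedback, so the execution is unchanged. Thus $X$ is a $(t+1,k-|D_\rho|)$-win for $P_\rho$ in setting (2), and a $(t+1,k)$-win for $P_\rho$ in the other settings. By Lemma~\ref{lem:slot}(a), $P_\rho$ is $(t,H')$-calm.

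The sets $D_\rho$ are nested, so at most one protocol $P_\rho$ arises for each value $|D_\rho|\in\{0,\dots,k\}$. In setting (1), we have $\top=\bot$, and all these protocols are the same. Apply the induction hypothesis once to each distinct protocol, over the whole range $(0,H']$. Adding the $37(k+1)$ from the first two groups gives the recurrence for $37\,W$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
For every outcome of the coins, the algorithm with no frozen channels is $(0,1)$-calm. Apply Lemma~\ref{lem:rec} with $t=1$, and average over the coins. This gives
\[
\int_0^1\Pr\big(Z_\rho\text{ is a $(1,K)$-win}\big)\drho\le37\,W(T,K),
\]
where the probability is over both the input and the coins. For $\rho\ge1/N$, the set $Z_\rho$ is nonempty with probability $1-2^{-N\rho}\ge1/2$. So the left side is at least $(p/2)\ln N$, and $W(T,K)\ge(p/74)\ln N$.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:main}]
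Let $T=T^*(N,K,F)$. Since $T\ge1$, we may assume that $N$ is large. A slot has at most $F$ collisions.

Without CD, apply Theorem~\ref{thm:lower}(1) with the per-slot budget $\min\{K,F\}$. Since $\min\{K,F\}+1\le2\min\{K+1,F\}$, we get $T=\Omega(\log N/\min\{K+1,F\})$.

With CD, Theorem~\ref{thm:lower}(2) gives $B(T,K)=\Omega(\log N)$. By~\eqref{eq:scale}, $B(aT,K)\ge\lg N$ for an absolute constant $a$, so $T\ge\tau(N,K)/a$. For finite $F$, Theorem~\ref{thm:lower}(3) with the per-slot budget $F$ gives $2(F+1)^T=\Omega(\log N)$. Hence $T=\Omega(\log\log N/\log(F+1))$.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:cost}]
Consider an algorithm of finite cost $Q$. Since $Q\ge1$, we may again assume that $N$ is large. Put $T=\lfloor4Q\rfloor$ and $K=\lfloor4Q/\C\rfloor$. By Markov's inequality, on every input the algorithm has latency at most $T$ and at most $K$ collisions with probability at least $1/2$.

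If $K=0$, Theorem~\ref{thm:lower} gives $Q=\Omega(\log N)$ in both models. This is enough, since every bound claimed in Theorem~\ref{thm:cost} is $O(\log N)$ in its range.

Suppose that $K\ge1$. Then $K+1\le8Q/\C$. In particular $Q\ge\C/4$, which proves part (2). For part (1) without CD, Theorem~\ref{thm:lower}(1) gives
\[
32Q^2/\C\ge T(K+1)=\Omega(\log N),
\]
so $Q=\Omega(\sqrt{\C\log N})$. With CD, we have $T\le\C(K+1)$, and Theorem~\ref{thm:lower}(2) gives
\[
\big(e(\C+1)\big)^{K+1}\ge\binom{T+K+1}{K+1}=\Omega(\log N).
\]
Therefore $Q\ge\C(K+1)/8=\Omega(\C\log\log N/\log\C)$.
\end{proof}

\section{Conclusion and Future Work}

For static wakeup with known $N$ and success probability $1/2$, we have determined how latency depends on the number of collisions, the number of channels and the availability of CD. The optimal algorithms only search for the scale of $n$. Identifiers, shared randomness and long messages improve this trade-off by at most a constant factor.

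The no-CD bound relies on the absence of a device that is known to be active. Such a device can reveal whether a channel is otherwise empty by sending on it, as in the Echo procedure of Kowalski and Pelc~\cite{kp}.

Several questions remain. We have not determined the optimal expected cost for every finite $F$ when CD is absent or when $\C>\lg N$. It would also be valuable to find the multi-channel trade-offs for small error probabilities, and for devices that are activated at different times.

\end{document}
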